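# Recurrent neural networks with smooth activations approximate continuous functions on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single ReLU recurrent neural network can converge, as it runs, to any continuous function on $[-1,1]$. The known constructions depend on the exact arithmetic of the ReLU. This paper asks what a fixed network with a smooth activation, such as $\tanh$, can compute when it is read through the time average of its output. We prove that it can compute every continuous function. For every smooth non-polynomial activation and every continuous $f$, one network with 191 neurons has running means within $C(\omega_f(1/t)+\|f\|/t)$ of $f$ at every time $t$. Here $\omega_f$ is the modulus of continuity and $C$ is an absolute constant. This gives the minimax rate $t^{-\alpha}$ on Hölder classes, including the Lipschitz class, with no logarithmic loss. For $\tanh$, no nonconstant function admits the rate $o(1/t)$. The construction encodes the input in the timing of a spike and stores the result in the phase difference of two oscillators.

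## 1 Introduction

Abadie, Hutter and Bölcskei [1], extending [11], proved that the quantifiers in the universal approximation theorem can be exchanged:

$$\forall f:\ \exists\,\mathcal R:\ \forall\epsilon:\ \mathcal R\text{ approximates }f\text{ to within }\epsilon\text{ if it runs long enough.}\tag{1}$$

Here $f$ is continuous on $[-1,1]$ and $\mathcal R$ is a recurrent neural network (RNN) with ReLU activation. For $\alpha$-Hölder functions, their error after $t$ steps is $O(t^{-\alpha}(\log t)^{1+\alpha})$. Huang, Pang and Ye [10] removed the logarithm, reduced the hidden dimension, and treated several variables. Earlier, Zhang, Lu and Zhao [18] had iterated a ReLU block of fixed size, with weights depending on the accuracy.

The classical theorem [4] concerns sigmoids, and for feedforward networks the choice of activation hardly matters. A smooth network can imitate any finite number of ReLU operations as closely as desired. This argument is unavailable for (1), because the network is fixed before the number of steps. The constructions in [1, 10] copy real numbers exactly, switch signals off exactly, and read exact bits from a tape. A smooth imitation makes an error at each of infinitely many steps. Certain sigmoidal networks do simulate Turing machines [12], but with exponential slowdown and on discrete data.

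In this paper, we ask whether (1) holds for smooth activations when the network is read as a firing rate is read, by averaging its output over time. We show that it does, for every smooth non-polynomial activation. The error bound has the same form as the one obtained for ReLU outputs in [10, Theorem 2]. In particular, for every Lipschitz function $f$ there is a fixed $\tanh$ network whose outputs satisfy

$$y_0(x)+\dots+y_{t-1}(x)=t\,f(x)+O(1),$$

uniformly in $x$ and $t$. To our knowledge, time averages have not been studied in this paradigm. For $\tanh$, the averaging cannot be dropped and $O(1)$ cannot be improved to $o(1)$.

The proof lets the network make small relative errors and corrects them later. Time is divided into epochs of geometrically growing length. In each epoch one variable spikes, at a time that depends on $x$. The spike samples a stream of bits, so different inputs read different parts of the stream. The sampled value shifts the phase of an oscillator, which retains the shift forever. The bits of later epochs are chosen to cancel the errors of earlier ones.

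Several ingredients are borrowed. Products are formed by finite differences of the activation, as in [14]. Storing a program in one real number goes back to [17] and is central to [1]. Coding by spike times appears in [9], and our bits come from first-order sigma-delta modulation [5]. Park, Ságodi and Sokół [16] proposed quasi-periodic attractors as an analog memory. We make such a memory exact by means of the linearization theorem for circle maps [7, 15].

## 2 The Averaged RNN Approximation Paradigm

We use the networks of [1], with a general activation.

**Definition 2.1 (RNN).** Let $\sigma:\mathbb R\to\mathbb R$ act componentwise. A *$\sigma$-RNN* $\mathcal R$ of hidden dimension $m$ consists of $A_h\in\mathbb R^{m\times m}$, $A_x,b_h\in\mathbb R^m$, $A_o\in\mathbb R^{1\times m}$ and $b_o\in\mathbb R$. On input $x$ it starts from $h[-1]=0$ and computes

$$h[t]=\sigma\big(A_hh[t-1]+A_x\,x\,\mathbb 1_{\{t=0\}}+b_h\big),\qquad \mathcal R_t(x)=A_oh[t]+b_o .$$

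Its *magnitude* is the largest absolute value of a weight. Its *running mean* is

$$\overline{\mathcal R}_t(x):=\frac1t\sum_{s=0}^{t-1}\mathcal R_s(x),\qquad t\ge1 .$$

**Definition 2.2.** An activation is *admissible* if, on some open interval, it is $C^\infty$ and is not a polynomial.

Examples are $\tanh$, the logistic function, $\arctan$, $\sin$, softplus, GELU, SiLU and ELU.

We write $\|\cdot\|$ for the supremum norm and put $\omega_f(\delta):=\sup_{|x-x'|\le\delta}|f(x)-f(x')|$. The averaged version of (1) is

$$\forall f:\ \exists\,\mathcal R:\quad \lim_{t\to\infty}\|\overline{\mathcal R}_t-f\|=0 .$$

As in [1], the weights are real numbers and arithmetic is exact.

## 3 Main Results

Our main result is an estimate of Jackson type for running means.

**Theorem 3.1.** *There is an absolute constant $C_*$ with the following property. Let $\sigma$ be admissible, $\epsilon>0$, and $f\in C([-1,1])$. Then there is a $\sigma$-RNN $\mathcal R$ of hidden dimension $191$ and magnitude at most $B_{\sigma,\epsilon}(1+\|f\|)$ such that*

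$$\|\overline{\mathcal R}_t-f\|\le C_*\Big(\omega_f(1/t)+\frac{\|f\|}{t}\Big)\qquad\text{for all }t\ge1 .$$

*Moreover, $\limsup_{t\to\infty}\|\mathcal R_t-f\|\le\epsilon\|f\|$.*

The proof combines the simulation result of Section 5 with the construction of Section 6, and is completed in Section 6.3. The last assertion says that the output itself eventually differs from $f$ only by a small ripple, which the average removes.

For $0<\alpha\le1$, let $\mathcal H^\alpha$ be the class of functions with $\|f\|\le1$ and $\omega_f(\delta)\le\delta^\alpha$. On this class, Theorem 3.1 gives the error $2C_*t^{-\alpha}$. Two lower bounds show that the theorem is sharp. The first is the entropy argument of [1], applied to running means.

**Theorem 3.2.** *Let $\sigma$ be Lipschitz on $\mathbb R$, and let $\mathfrak R_{m,B}$ be the set of $\sigma$-RNNs of hidden dimension at most $m$ and magnitude at most $B$. For $0<\alpha\le1$ there is $c>0$ such that*

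$$\sup_{f\in\mathcal H^\alpha}\ \inf_{\mathcal R\in\mathfrak R_{m,B}}\|\overline{\mathcal R}_t-f\|\ge c\,t^{-\alpha},\qquad t\ge1 .$$

The second is an application of a transcendence theorem of Ax [2]. It shows that, for the classical sigmoids, smoothness beyond Lipschitz brings no gain.

**Theorem 3.3.** *Let $\sigma$ be $\tanh$ or the logistic function, let $\mathcal R$ be a $\sigma$-RNN, and let $f\in C([-1,1])$ be nonconstant. Then $\mathcal R_t$ does not converge pointwise to $f$, and*

$$\limsup_{t\to\infty}\ t\,\|\overline{\mathcal R}_t-f\|>0 .$$

Both lower bounds are proved in Appendix B. Table 1 summarizes the outcome.

| Target | Upper bound | Lower bound |
|---|---|---|
| The class $\mathcal H^\alpha$, $0<\alpha\le1$ | $O(t^{-\alpha})$ | $\Omega(t^{-\alpha})$, minimax |
| Any one nonconstant Lipschitz function, however smooth | $O(1/t)$ | never $o(1/t)$ |

*Table 1. Error of the running mean of a fixed $\tanh$ network.*

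## 4 Product machines

We work in an intermediate model whose only operations are linear combinations and slightly inexact products.

Let $\sigma$ be admissible. Its sixth derivative has no zero on some interval. By Rolle's theorem, each lower derivative has finitely many zeros there. Hence we can fix a point $q$ with $\sigma^{(k)}(q)\ne0$ for $0\le k\le6$. For small $\gamma>0$ and $1\le k\le6$, define the *bracket*

$$\langle \ell_1,\dots,\ell_k\rangle:=\frac{1}{(2\gamma)^k\sigma^{(k)}(q)}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\;\sigma(q+\gamma\, s\cdot\ell),\qquad \ell\in[-3,3]^k .$$

**Lemma 4.1.** *We have $\langle\ell_1,\dots,\ell_k\rangle=\ell_1\cdots\ell_k\,G_k(\ell)$, where $G_k$ is smooth, is even in each variable, and satisfies $G_k(0)=1$. As $\gamma\to0$, $G_k\to1$ in $C^r([-3,3]^k)$ for every $r$.*

*Proof.* The fundamental theorem of calculus, applied in each $s_i$, gives

$$G_k(\ell)=2^{-k}\int_{[-1,1]^k}\frac{\sigma^{(k)}(q+\gamma\, s\cdot\ell)}{\sigma^{(k)}(q)}\,ds .$$

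All the claims follow from this formula. ∎

The error of a bracket is thus relative. In particular, a bracket vanishes exactly when one of its factors does.

**Definition 4.2.** A *product machine* is a recursion $s_{t+1}=\mathbf F(s_t)$ in some $\mathbb R^d$, with initial state $s^0+xs^1$ and scalar output $\mathbf y(s_t)$. The output and each coordinate of $\mathbf F$ are linear combinations of brackets whose entries are affine functions of the state. A bracket with $k$ entries has *cost* $2^k$. The cost of the machine is the sum over its brackets.

## 5 Simulation of product machines by RNNs

**Theorem 5.1.** *The output sequence of a product machine of cost $m$ is that of a $\sigma$-RNN of hidden dimension $m+1$.*

*Proof.* Expanding the brackets gives $\mathbf F(s)=Q\sigma(Ws+b)$ and $\mathbf y(s)=c\cdot\sigma(Ws+b)$, where $W$ has $m$ rows. As in [1], one constant neuron separates the first step from the later ones. Set

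$$A_h=\begin{pmatrix}WQ&-Ws^0/\sigma(q)\\0&0\end{pmatrix},\quad b_h=\begin{pmatrix}Ws^0+b\\q\end{pmatrix},\quad A_x=\begin{pmatrix}Ws^1\\0\end{pmatrix},\quad A_o=(c^{\mathsf T},0),\quad b_o=0.$$

By induction, $h[t]=(\sigma(Ws_t+b),\sigma(q))$ for all $t\ge0$. ∎

## 6 Product machine constructions

The parameters are chosen in the following order.

1. A large absolute constant $\Lambda$.
2. A small absolute constant $\eta$.
3. A large integer $\tau_0$, depending only on $\eta$.
4. A small $\gamma$, depending on $\eta$, $\sigma$ and $\epsilon$.

The letter $C$ and the symbol $O(\cdot)$ denote absolute constants that depend on none of these. The symbol $o(1)$ refers to $\gamma\to0$. Primes on state variables denote derivatives in $x$.

### 6.1 Overview of the machine

We start the clock of the machine at $t=\tau_0$ and set

$$\tau_j:=8^j\tau_0,\qquad I_j:=[\tau_j,\tau_{j+1}),\qquad n_j:=2\eta^2\tau_j .$$

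The interval $I_j$ is the $j$-th *epoch*. During it, the machine resolves distances of order $1/n_j$ in $x$. The components are listed in Table 2.

| Component | Update | Cost |
|---|---|---|
| Program readers $p\in\{p^\xi,p^\zeta,r,u\}$ | $p_{t+1}=8\eta^{-2}\langle p_t,1-p_t\rangle$ | 16 |
| Input register | $\xi_{t+1}=\langle\xi_t,\,1-\eta+2\eta p^\xi_t\rangle$ | 4 |
| Amplitude register | $\zeta_{t+1}=\langle\zeta_t,\,1-\eta+2\eta p^\zeta_t\rangle$ | 4 |
| Timer | $w_{t+1}=F(w_t)+\frac12\langle r_t,\xi_t-w_t\rangle$ | 14 |
| Kick | $\kappa_t=2\eta\langle\zeta_t,2u_t-1,w_t,w_t,w_t,1-w_t\rangle$ | 64 |
| Oscillators in $\mathbb C$ | $z_{t+1}=Z(z_t,\kappa_t)$, $\ z^\circ_{t+1}=Z(z^\circ_t,0)$ | 44 + 36 |
| Output | $y_t=\langle\operatorname{Im}z_t,\operatorname{Re}z_t^\circ\rangle-\langle\operatorname{Re}z_t,\operatorname{Im}z^\circ_t\rangle$ | 8 |

*Table 2. The machine, of total cost 190.*

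Here $F(w):=\langle w\rangle+\eta\langle w,w,c-w\rangle$. The map $Z$ is obtained from

$$e^{i\beta}\big(\tfrac54z-\tfrac14|z|^2z+i\kappa z\big)$$

by replacing each real monomial inside the parentheses by its bracket. The numbers $c$ and $\beta$ are fixed in Appendix A.

To fit Definition 4.2, the state at time $t$ holds $\kappa_{t-1},z_{t-1},z^\circ_{t-1}$, with $\kappa_{\tau_0-1}=0$. This delays the output by one step. We start from $w_{\tau_0}=1$ and

$$\xi_{\tau_0}=\frac{1+\eta x}{\eta\tau_0},$$

which is the only place where the input enters.

### 6.2 Properties of the components

The following three statements are proved in Appendix A. A *program* is a sequence $(\pi_t)_{t\ge\tau_0}$ in $\{0,1\}$.

**Lemma 6.1 (Programs).** *For every program there is a unique orbit of a program reader with $|p_t-\pi_t|\le\eta^2/2$ for all $t$. It is nonnegative, and it is zero for the zero program. If two programs agree at times $t,\dots,t+k-1$, with $k\geq1$, then their orbits differ by at most $\eta^{2k}$ at time $t$.*

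The value $p_t$ depends slightly on future symbols. Whenever we choose symbols adaptively, we therefore prove our estimates for every continuation of the symbols chosen so far.

For a function $g$ of $x$, define the pointwise quantity

$$|g|_n:=|g|+\frac{|g'|}{n}+\frac{|g''|}{2n^2}.$$

It satisfies $|g_1g_2|_n\le|g_1|_n|g_2|_n$. Let $\mathcal B(\nu)$ be the Banach space of bounded real functions on $\mathbb R$ with spectrum in $[-\nu,\nu]$. Bernstein's inequality states that $\|g'\|\le\nu\|g\|$ on $\mathcal B(\nu)$.

In one epoch, the kicks can add up to any band-limited function, with a small relative error. They are concentrated near time $4\tau_j$.

**Proposition 6.2 (Kicks).** *There is an absolute constant $c_0>0$ with the following property. Let $0<a_0\le\eta$ and $a_j/8\le a_{j+1}\le a_j$. Set $\zeta_{\tau_0}=a_0$. Then there are programs for $p^\xi,p^\zeta,r$ such that, for all $j$ and all $x\in[-1,1]$:*

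*(i) for every program of $u$,*

$$\sum_{t\in I_j}|\kappa_t|_{n_j}\le Ca_j,\qquad \sum_{t\in I_j}|t-4\tau_j|\,|\kappa_t|\le C\eta a_j\tau_j;$$

*(ii) for every $g\in\mathcal B(c_0n_j)$ with $\|g\|\le a_j/2$, there is a word, independent of $x$, such that every program of $u$ carrying this word on $[2\tau_j,6\tau_j)$ gives*

$$\Big|\sum_{t\in I_j}\kappa_t-g\Big|\le C\eta a_j .$$

The oscillators add up the kicks and hold the sum without any drift.

**Proposition 6.3 (Phase memory).** *There are an absolute constant $c_1>0$, an angle $\beta$, and a common initial point of the two oscillators with the following property. The state of the oscillators determines real variables $V_t,\varrho_t$, both zero at time $\tau_0$. As long as $|V_t|,|\varrho_t|,|\kappa_t|\le c_1$,*

$$V_{t+1}=V_t+\kappa_tM_t(V_t,\varrho_t,\kappa_t),\qquad \varrho_{t+1}=\varrho_tB_t(V_t,\varrho_t)+\kappa_tL_t(V_t,\varrho_t,\kappa_t).\tag{2}$$

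*The functions $M_t,B_t,L_t$ do not depend on $x$ or on the programs. They have $C^2$ norm at most $C$, and $|M_t(0)-1|\le\eta$, $|B_t(0)-\frac12|\le\eta$. Moreover,*

$$\Big|\sum_{\tau_0\le s<t}(y_s-V_s)\Big|\le C\Big(1+\sum_{\tau_0\le s<t}|\kappa_s|\Big),\qquad |y_t-V_t|\le o(1)+C|\varrho_t|.\tag{3}$$

### 6.3 Convergence rates for continuous functions

We now prove Theorem 3.1. For Lipschitz $f$, an error $|V_t-f|=O(1/t)$ could still sum to $\log t$. We therefore control both $V_t$ and its running mean.

We may assume $f\ne0$. By rescaling the output, we may further assume $\|f\|=\eta^2$. Extend $f$ continuously to $\mathbb R$ by constants, and put

$$b_j:=\omega_f(1/n_j)+\eta^28^{-j},\qquad a_j:=\Lambda b_j .$$

Subadditivity of $\omega_f$ gives $b_j/8\le b_{j+1}\le b_j\le3\eta^2$. So Proposition 6.2 applies, and it fixes every program except that of $u$. We set the symbols of $u$ to zero outside the intervals $[2\tau_j,6\tau_j)$. Define

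$$X_j:=\Big(V_{\tau_j},\ \frac1{\tau_j}\sum_{\tau_0\le s<\tau_j}V_s\Big)^{\mathsf T},\qquad E_j:=X_j-(f,f)^{\mathsf T}.$$

**Step 1: one epoch.** Suppose that $\|V_{\tau_i}\|\le\eta$ for all $i\le j$. We claim that

$$|V_t|_{n_i}+|\varrho_t|_{n_i}+|\kappa_t|_{n_i}\le C\eta\qquad(t\in I_i,\ i\le j).\tag{4}$$

The bound on $\kappa_t$ follows from Proposition 6.2(i). As long as the left side of (4) is below a small absolute constant, the chain rule gives $|M_t|_{n_i}\le2$, $|B_t|_{n_i}\le\frac34$ and $|L_t|_{n_i}\le C$ along the trajectory. The second equation in (2) then gives $|\varrho_t|_{n_i}\le C\eta$. By the first equation, the increments of $V$ during epoch $i$ have total size at most $Ca_i$ in $|\cdot|_{n_i}$. The derivative terms in $|\cdot|_{n_i}$ shrink by a factor of at least $8$ from one epoch to the next, so the contributions of earlier epochs to them form a geometric series. Together with $\|V_{\tau_i}\|\le\eta$, this gives $|V_t|_{n_i}\le C\eta$. Since $\eta$ is small, (4) follows by induction on $t$.

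In particular, $V_{t+1}-V_t=(1+O(\eta))\kappa_t$. Now put

$$T:=\begin{pmatrix}1&0\\7/8&1/8\end{pmatrix},\qquad v:=\begin{pmatrix}1\\1/2\end{pmatrix}.$$

Direct summation gives

$$X_{j+1}=TX_j+\sum_{t\in I_j}(V_{t+1}-V_t)\begin{pmatrix}1\\1-\frac{t+1}{8\tau_j}\end{pmatrix}.$$

Suppose that epoch $j$ uses the word that Proposition 6.2(ii) assigns to a function $g_j$. Both parts of that proposition, together with Bernstein's inequality, then yield

$$X_{j+1}=TX_j+g_jv+d_j,\qquad \|d_j\|\le C\eta a_j,\qquad |d_j|_{n_j}\le Ca_j .\tag{5}$$

Extend $d_j$ beyond $[-1,1]$ by point reflection of its graph at both endpoints, and multiply by a fixed smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. This extension is linear and bounded in the supremum norm. The extended function has a Lipschitz derivative, with $\|d_j\|\le C\eta a_j$ and $\|d_j''\|\le Ca_jn_j^2$ on $\mathbb R$. Starting from $X_0=0$, the recursion (5) now defines $X_j$ and $E_j$ on all of $\mathbb R$.

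**Step 2: the choice of $g_j$.** Fix a real even Schwartz function $\Gamma$ whose Fourier transform is supported in $[-c_0,c_0]$ and equals $1$ on $[-c_0/2,c_0/2]$. Let $P_j$ be convolution with $n_j\Gamma(n_j\,\cdot)$. It has norm at most $C$, maps into $\mathcal B(c_0n_j)$, and is the identity on $\mathcal B(c_0n_i)$ for $i<j$. Subadditivity of the modulus of continuity and Taylor's formula give

$$\|g-P_jg\|\le C\omega_g(1/n_j),\qquad \|g-P_jg\|\le C\|g''\|/n_j^2 .\tag{6}$$

Let $k:=\frac1{28}(31,\,1)$, a row vector. It is chosen so that

$$N:=T-vk=\frac1{28}\begin{pmatrix}-3&-1\\9&3\end{pmatrix}\quad\text{satisfies}\quad N^2=0 .$$

Suppose the program of $u$ has been fixed before time $2\tau_j$. Let $\widehat E_j$ be the value of $E_j$ when this program is continued by zeros. We set

$$g_j:=-P_j(k\widehat E_j)$$

and use the corresponding word in epoch $j$. Since $T$ fixes $(1,1)^{\mathsf T}$, equation (5) becomes

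$$E_{j+1}=NE_j+\Delta_j,\qquad \Delta_j:=\big[(\mathrm{Id}-P_j)(kE_j)+P_jk(E_j-\widehat E_j)\big]v+d_j .\tag{7}$$

**Step 3: induction.** We find absolute constants $C_1\ge1$ and $C_2:=72C_1$ such that, for every continuation of the program fixed before time $2\tau_j$,

$$\|E_i\|\le C_2b_i\quad(i\le j),\qquad \|\Delta_i\|\le C_1b_i\quad(i<j).\tag{8}$$

This holds for $j=0$, because $\|E_0\|=\eta^2\le b_0$. Assume it for $j$. Then $\|V_{\tau_i}\|\le(1+3C_2)\eta^2\le\eta$ for $i\le j$, so Step 1 applies. Also $\|g_j\|\le CC_2b_j\le a_j/2$ if $\Lambda$ is large enough, so the word in Step 2 exists. We bound the terms of $\Delta_j$ in turn.

The programs defining $E_j$ and $\widehat E_j$ agree before time $2\tau_j$. By Lem 6.1, their values $u_t$ differ by at most $\eta^{2\tau_j}$ for $t<\tau_j$. The recursion (2) is $C$-Lipschitz, and the extension in Step 1 is bounded. Hence

$$\|E_j-\widehat E_j\|\le C^{\tau_j}\eta^{2\tau_j}\le2^{-\tau_j}\le b_j .$$

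Next, (5) gives $X_j=\sum_{i<j}T^{j-1-i}(g_iv+d_i)$, and all powers of $T$ have norm one in the maximum norm. The operator $\mathrm{Id}-P_j$ annihilates each $g_i$ with $i<j$. By (6) and $a_i\le8^{j-i}a_j$,

$$\|(\mathrm{Id}-P_j)d_i\|\le Ca_i\min\{\eta,\,64^{-(j-i)}\}\le Ca_j\,\eta^{1/4}\,8^{-(j-i)/2}.$$

Finally, $\|f-P_jf\|\le Cb_j$. Adding these estimates gives

$$\|\Delta_j\|\le C(1+\Lambda\eta^{1/4})\,b_j ,$$

where $C$ does not depend on $C_1$ or $\Lambda$. Let $C_1\geq1$ be at least twice this constant. Then fix $\Lambda$, and then take $\eta\le\Lambda^{-4}$. It follows that $\|\Delta_j\|\le C_1b_j$.

Because $N^2=0$, equation (7) gives $E_{j+1}=\Delta_j+N\Delta_{j-1}$, where $\Delta_{-1}:=E_0$. Therefore $\|E_{j+1}\|\le(8+64)C_1b_{j+1}$, which completes the induction.

**Step 4: all times.** The induction defines an infinite program for which (8) holds for all $j$. For $t\in I_j$ we have $|V_t-V_{\tau_j}|\le Ca_j$, and so

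$$\|V_t-f\|\le Ca_j,\qquad \Big\|\sum_{\tau_0\le s<t}V_s-tf\Big\|\le C\tau_ja_j .$$

Also $\sum_{s<t}|\kappa_s|\le C\sum_{i\le j}a_i\le C8^ja_j$. By (3),

$$\Big\|\sum_{\tau_0\le s<t}y_s-tf\Big\|\le C(1+\tau_ja_j)\le C'\big(1+t\,\omega_f(1/t)\big).$$

Here $C'$ depends only on $\Lambda,\eta,\tau_0$, and is therefore absolute. Restarting the clock at zero and allowing for the one-step delay change only $C'$. Theorem 5.1 turns the machine into an RNN of hidden dimension $191$. Dividing by $t$ and undoing the rescaling gives the stated bound on $\overline{\mathcal R}_t$.

Since $a_j\to0$, the variables $\kappa_t$, $\varrho_t$ and $V_t-f$ tend to zero uniformly. The second estimate in (3) then gives $\limsup_t\|\mathcal R_t-f\|\le\epsilon\|f\|$ for small $\gamma$.

The target enters the machine only through the output gain and the bounded initial values of $\zeta$, $p^\zeta$ and $u$. This gives the bound on the magnitude. ∎

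## Appendix A. Detailed product machine constructions

### A.1 Program readers

*Proof of Lemma 6.1.* The map $\psi(p):=8\eta^{-2}\langle p,1-p\rangle$ vanishes at $0$ and $1$. By Lemma 4.1, $|\psi'|\ge4\eta^{-2}$ on each interval $J_\pi:=[\pi-\eta^2/2,\pi+\eta^2/2]$, $\pi\in\{0,1\}$. So $\psi$ has inverse branches $\psi_\pi^{-1}:[-2,2]\to J_\pi$ with Lipschitz constant $\eta^2/4$. The required orbit is

$$p_t=\lim_{k\to\infty}\psi^{-1}_{\pi_t}\circ\dots\circ\psi^{-1}_{\pi_{t+k}}(0).$$

Contraction gives uniqueness and the comparison estimate. Both branches preserve nonnegativity, and $\psi_0^{-1}(0)=0$. ∎

### A.2 The two registers

The logarithm $l_t$ of either register obeys $l_{t+1}=l_t+\lambda(l_t,p_t)$, where

$$\lambda(l,p):=\log(1-\eta+2\eta p)+\log G_2(e^l,1-\eta+2\eta p).$$

For $l\le0$ and $p\in J_\pi$, Lemma 4.1 gives

$$|\lambda-\eta(2\pi-1)|\le\eta/4,\qquad |\partial_p\lambda|\le3\eta,\qquad |\partial_l\lambda|+|\partial_l^2\lambda|\le\eta^2e^{2l}.\tag{9}$$

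The last bound uses that $G_2$ is even in its first variable.

**Lemma A.1.** *Let $l_t^*\le-1$ satisfy $|l^*_{t+1}-l_t^*|\le\eta/2$, and let $l_{\tau_0}=l^*_{\tau_0}$. Then some program gives $|l_t-l_t^*|\le2\eta$ for all $t$.*

*Proof.* Suppose that the symbols before time $t$ are fixed, and that the bound holds up to time $t$ for every continuation. Let $\hat l_t$ be the value for the continuation by zeros. By Lemma 6.1 and (9), every continuation satisfies

$$|l_t-\hat l_t|\le\sum_{k\ge1}(1+\eta^2)^{k-1}\,3\eta\,\eta^{2k}\le\eta/4 .$$

If $\hat l_t\le l_t^*$, choose $\pi_t=1$. Then $l_t-l_t^*$ lies in $[-2\eta,\eta/4]$, and the next step increases it by an amount in $[\eta/4,7\eta/4]$. So the bound persists. If $\hat l_t>l_t^*$, choose $\pi_t=0$ and argue symmetrically. ∎

For $\zeta$, take $l_t^*=\log a_0$ on $I_0$. For $j\ge1$, take $l_t^*=\log a_j$ on $[2\tau_j,\tau_{j+1}]$, and interpolate linearly on $[\tau_j,2\tau_j]$. This gives

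$$\zeta_t\le9a_j\ \text{ on }I_j,\qquad \zeta_t=(1+O(\eta))a_j\ \text{ on }[2\tau_j,\tau_{j+1}).\tag{10}$$

For $\xi$, apply the lemma at $x=0$ with $l_t^*=-\log(\eta t)$. For general $x$ we have

$$l_{t+1}'=(1+\partial_l\lambda)\,l_t',\qquad l_{t+1}''=(1+\partial_l\lambda)\,l_t''+\partial_l^2\lambda\,(l_t')^2,$$

with $l'_{\tau_0}=\eta(1+O(\eta))$ and $l''_{\tau_0}=O(\eta^2)$. As long as $\|l_t-l_t^*\|\le4\eta$, the sum over time of the last bound in (9) is at most $C/\tau_0\le\eta$. Hence $l_t'=\eta(1+O(\eta))$ and $l_t''=O(\eta^2)$. The first of these preserves $\|l_t-l_t^*\|\le4\eta$, so by induction the estimates hold for all $t$. We conclude that

$$\xi_t=\frac{1+O(\eta)}{\eta t},\qquad \xi_t'=\frac{1+O(\eta)}{t},\qquad \xi_t''=O(1/t).\tag{11}$$

### A.3 The timer

Put $D(w):=F(w)-w$. By Lemma 4.1, $D(w)/w^2$ is smooth and tends to $\eta(c-w)$ in every $C^r$ norm. By the intermediate value theorem, we can choose $c=1+o(1)$ with $D(1)=0$. Then

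$$D(w)=\eta\,w^2(1-w)(1+o(1)),\tag{12}$$

where the $o(1)$ is in $C^3([0,1])$. Thus $F$ moves a point away from $0$ very slowly, and then carries it to $1$. This passage is the spike. Its progress is measured by the approximate Fatou coordinate

$$\Phi(w):=-\frac1w+\log\frac{w}{1-w},\qquad \Phi'(w)=\frac1{w^2(1-w)} .$$

Give $r$ the program that equals $1$ exactly on the intervals $[\tau_j,2\tau_j)$. Since $0\le r_t\le1+\eta^2$ and $\xi_t$ is small and positive, $w_t$ remains in $(0,1]$. Put $K(w):=2w^3(1-w)$.

**Lemma A.2.** *Write $\tau=\tau_j$ and $n=n_j$. For $2\tau\le t\le6\tau$, let $\bar w_t:=F^{t-2\tau}(w_{2\tau})$ and $\varphi_t:=\Phi(\bar w_t)$.*

*(i) For these $t$, we have $w_t=\bar w_t+O(2^{-\tau})$ in $C^2([-1,1])$, and*

$$\varphi_{t+1}-\varphi_t=\eta(1+O(\eta)),\qquad \varphi_t=\eta(t-4\tau)+O(\eta^2\tau),$$

$$\varphi_t'=n(1+O(\eta)),\qquad |\bar w_t''|\le Cn\,\bar w_t',\qquad \sum_t\eta\,\bar w_t'\le Cn .$$

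*(ii) For $t\in I_j\setminus[2\tau,6\tau)$, we have $|w_t'|+|w_t''|\le C/\tau$. The sum of $K(w_t)$ over these $t$ is at most $C$.*

*Proof.* We use induction on $j$, with the hypothesis $|w_\tau'|+|w_\tau''|\le1/\tau$. It holds for $j=0$, since $w_{\tau_0}=1$. The update of the timer, as a function of $(w,\xi)$, has second derivatives $O(\eta)$.

*The interval $[\tau,2\tau)$.* Here $r_t=1+O(\eta^2)$. Hence

$$w_{t+1}=(\tfrac12+O(\eta))\,w_t+(\tfrac12+O(\eta))\,\xi_t ,$$

and a relation of the same form holds between $w'_{t+1}$, $w'_t$ and $\xi_t'$. By (11), $|w_t'|\le C/\tau$. Then $|w_{t+1}''|\le0.6\,|w_t''|+C/\tau$, so $|w_t''|\le C/\tau$. Also $w_t\le0.6^{\,t-\tau}+C/(\eta\tau)$, which gives $\sum K(w_t)\le C$. Summing the geometric series, we obtain

$$w_{2\tau}=\frac{1+O(\eta)}{2\eta\tau},\qquad w_{2\tau}'=\frac{1+O(\eta)}{2\tau}.$$

As $\tau_0$ is large, it follows that $\varphi_{2\tau}=-2\eta\tau(1+O(\eta))$ and $\varphi_{2\tau}'=n(1+O(\eta))$.

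*The interval $[2\tau,6\tau]$.* The next symbol $1$ of $r$ occurs at time $8\tau$, so $r_t\le\eta^{4\tau}$ by Lemma 6.1. Over $4\tau$ steps, the chain rule amplifies this perturbation by at most $C^\tau$ in the $C^2$ norm. Hence $w_t-\bar w_t=O(2^{-\tau})$ in $C^2$.

Write $\Phi(F(w))-\Phi(w)=\eta\,m(w)$. Then

$$m(w)=\frac{D(w)}{\eta w^2(1-w)}\int_0^1\Big(1+\frac{sD(w)}{w}\Big)^{-2}\Big(1-\frac{sD(w)}{1-w}\Big)^{-1}ds .$$

By (12), $m=1+O(\eta)$ in $C^1([0,1])$. This proves the two estimates on $\varphi_t$. Differentiating in $x$ gives

$$\varphi'_{t+1}=\varphi_t'\,\big(1+O(\eta)D(\bar w_t)\big).$$

The sum $\sum_tD(\bar w_t)$ telescopes and is at most $1$. Therefore $\varphi_t'=n(1+O(\eta))$. In particular, $0<\eta\bar w_t'\le CnD(\bar w_t)$, so $\sum_t\eta\bar w_t'\le Cn$. Since $F''=O(\eta)$, we also have

$$\frac{\bar w_t''}{\bar w_t'}=\frac{w_{2\tau}''}{w_{2\tau}'}+\sum_{2\tau\le s<t}\frac{F''(\bar w_s)}{F'(\bar w_s)}\,\bar w_s'=O(n).$$

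*The interval $[6\tau,8\tau]$.* We have $\varphi_{6\tau}\ge\eta\tau$, and hence $1-\bar w_{6\tau}\le e^{-\eta\tau}$. By (i), each of $1-w_{6\tau}$, $|w_{6\tau}'|$ and $|w_{6\tau}''|$ is at most $\tau^{-2}$.

For $t<8\tau$ we have $r_t\le\eta^{2(8\tau-t)}$ and $1-w_{t+1}\le1-w_t+r_t$. Thus $\sum(1-w_t)\le C$, which bounds $\sum K(w_t)$. Also $w_t\ge0.9$, and in this range the derivative of the update in $w$ lies in $[0,1]$. Consequently,

$$|w_{t+1}'|\le|w_t'|+r_t|\xi_t'|,\qquad |w_{t+1}''|\le|w_t''|+r_t|\xi_t''|+C\eta(|w_t'|+|\xi_t'|)^2 .$$

By (11), $|w_t'|+|w_t''|\le C\eta/\tau\le1/(8\tau)$ up to time $8\tau$. This proves (ii) and the induction hypothesis for the next epoch. ∎

### A.4 The kicks

*Proof of Proposition 6.2.* Write $a=a_j$ and $S=[2\tau,6\tau)$, and keep the notation of Lemma A.2. By Lemma 4.1,

$$\kappa_t=\eta\,\zeta_t(2u_t-1)K(w_t)\,G_6 ,$$

where $G_6$ depends on $x$ only through $w_t$. By (10),

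$$|\kappa_t|_n\le C\eta a\Big(K(w_t)+\frac{|w_t'|}{n}+\frac{|w_t'|^2+|w_t''|}{n^2}\Big).\tag{13}$$

Let $\mu$ be the probability measure on $\mathbb R$ with distribution function $(\Phi^{-1})^2$. Its left tail is $O(\varphi^{-2})$ and its right tail is exponentially small. So $m_1:=\int|\varphi|\,d\mu(\varphi)$ is finite. By (12), for $t\in S$,

$$\eta K(\bar w_t)=(1+O(\eta))(\bar w_{t+1}^2-\bar w_t^2)=(1+O(\eta))\,\mu([\varphi_t,\varphi_{t+1}]).\tag{14}$$

In particular,

$$\sum_{t\in S}\eta K(\bar w_t)(1+|\varphi_t|)\le C .\tag{15}$$

*(i)* The first bound follows from (13), (15) and Lemma A.2, using $\bar w_t'\le Cn$.

For the second bound, Lemma A.2(i) gives $|t-4\tau|\le|\varphi_t|/\eta+C\eta\tau$ on $S$. By (15), the times in $S$ contribute at most $Ca(1/\eta+\eta\tau)\le C\eta a\tau$. By Lemma A.2(ii), the remaining kicks have total size $O(\eta a)$, so they also contribute at most $C\eta a\tau$.

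*(ii)* Set $c_0:=1/(2m_1)$, and consider the operator

$$(\mathcal Sg)(x):=\int g(x-\varphi/n)\,d\mu(\varphi).$$

It maps $\mathcal B(c_0n)$ to itself. By Bernstein's inequality, $\|\mathcal Sg-g\|\le m_1\|g'\|/n\le\|g\|/2$ on this space. A Neumann series therefore gives $\tilde g\in\mathcal B(c_0n)$ with

$$\mathcal S\tilde g=g,\qquad \|\tilde g\|\le a,\qquad \|\tilde g'\|\le c_0na .$$

For $t\in S$, extend $\varphi_t$ continuously to $\mathbb R$ with slope $n$ outside $[-1,1]$, and let $x_t$ be its zero. The points $x_t$ do not depend on the program of $u$. By Lemma A.2(i),

$$x_t=x-(1+O(\eta))\,\varphi_t(x)/n,\qquad x\in[-1,1].\tag{16}$$

Choose signs $s_t\in\{\pm1\}$, $t\in S$, so that all partial sums of $s_t-\tilde g(x_t)/a$ lie in $[-2,2]$. It suffices to take $s_t=-1$ when the preceding partial sum is nonnegative, and $s_t=1$ otherwise. The required word is $\pi_t=(1+s_t)/2$.

For any program carrying this word, Lemmas 6.1 and A.2 together with (10) and (15) give

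$$\sum_{t\in I_j}\kappa_t=a\sum_{t\in S}s_t\,\eta K(\bar w_t)+O(\eta a).$$

For fixed $x$, the sequence $\bar w_t$ increases, so $\eta K(\bar w_t)$ has total variation $O(\eta)$ in $t$. Summation by parts thus allows us to replace $as_t$ by $\tilde g(x_t)$, at a cost of $O(\eta a)$. By (16), for $\varphi\in[\varphi_t,\varphi_{t+1}]$,

$$\tilde g(x_t)=\tilde g(x-\varphi/n)+O\big(\eta a(1+|\varphi|)\big).$$

Using (14), we arrive at

$$\sum_{t\in I_j}\kappa_t=\int_{\varphi_{2\tau}}^{\varphi_{6\tau}}\tilde g(x-\varphi/n)\,d\mu(\varphi)+O(\eta a).$$

The range of integration contains $[-\eta\tau,\eta\tau]$, whose complement has mass at most $\eta$. So the right side equals $g(x)+O(\eta a)$. ∎

### A.5 The oscillators

Let $\beta_0:=\pi(\sqrt5-1)$, so that $|e^{ik\beta_0}-1|\ge1/(C|k|)$ for all integers $k\ne0$. We use two classical theorems.

- **Persistence** [8, Theorem 4.1]. Suppose a $C^k$ diffeomorphism rotates an invariant circle and strictly contracts the normal direction. Then every $C^k$-close map has a $C^k$-close invariant circle, which depends continuously on the map.
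- **Linearization** [15], [7, Annexe]. For every $r$ there is $k$ such that the following holds. If circle diffeomorphisms with rotation angle $\beta_0$ tend in $C^k$ to the rotation by $\beta_0$, then they are eventually conjugate to it, by diffeomorphisms tending to the identity in $C^r$.

*Proof of Proposition 6.3.* For $\kappa=0$ and $\gamma\to0$, the map $Z$ converges in every $C^r$ norm to a polynomial map. In the coordinates $z=(1+\varrho)e^{i\theta}$, this map is

$$(\theta,\varrho)\mapsto\big(\theta+\beta,\ \tfrac12\varrho-\tfrac34\varrho^2-\tfrac14\varrho^3\big).$$

By persistence, $Z(\cdot,0)$ has an invariant circle near the unit circle. Its rotation angle is continuous in $\beta$ and equals $\beta+o(1)$. By the intermediate value theorem, we can choose $\beta=\beta_0+o(1)$ so that this angle is exactly $\beta_0$.

By linearization, there are coordinates, converging in $C^7$ to the polar ones, in which $Z(\cdot,0)$ has the form

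$$(\theta,\varrho)\mapsto(\theta+\beta_0+\varrho A,\ \varrho B).$$

Here $A\to0$ and $B\to\frac12-\frac34\varrho-\frac14\varrho^2$ in $C^6$.

We next remove $A$. Restrict to $|\varrho|\le\varrho_*$, where $\varrho_*$ is a small absolute constant. In the variables $(\theta,\varrho/\varrho_*)$, the map is $C^6$-close to the product of a rotation and multiplication by $\frac12$, and $B$ is $C^6$-close to $\frac12$. By the chain rule, $U\mapsto B\cdot(U\circ Z)$ is a contraction of $C^6$. Hence

$$U=A+B\cdot(U\circ Z)$$

has a solution $U$, which tends to zero in $C^6$. The function $\theta+\varrho U$ advances by exactly $\beta_0$ at each step. We take it as the new coordinate $\theta$.

With a kick, the map becomes

$$(\theta,\varrho)\mapsto\big(\theta+\beta_0+\kappa\,H(\theta,\varrho,\kappa),\ \ \varrho B(\theta,\varrho)+\kappa L(\theta,\varrho,\kappa)\big).\tag{17}$$

The functions $H,B,L$ converge in $C^3$ to those of the polynomial map, so their $C^3$ norms are at most $C$. Moreover, $H(\theta,0,0)=1+o(1)$ and $B(\theta,0)=\frac12+o(1)$.

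Start both oscillators at the same point of the invariant circle. Then $\theta^\circ_{t+1}=\theta_t^\circ+\beta_0$, and the phase difference $\vartheta_t:=\theta_t-\theta_t^\circ$ changes only by $\kappa_tH$. The output has the form

$$y_t=Y(\vartheta_t,\theta_t^\circ)+O(|\varrho_t|),\qquad Y(\vartheta,\theta)\to\sin\vartheta\ \text{ in }C^6 .$$

Let $\Psi(\vartheta)$ be the mean of $Y(\vartheta,\cdot)$, and define

$$V_t:=\Psi(\vartheta_t).$$

Brackets are symmetric, so the output vanishes when $z=z^\circ$. Hence $\Psi(0)=0$. Since $\Psi\to\sin$ in $C^6$, it is a diffeomorphism on a fixed neighborhood of $0$, with $\Psi'(0)=1+o(1)$. Rewriting (17) in the variables $(V,\varrho)$ gives (2), where the dependence on $t$ is through $\theta_t^\circ$. The second estimate in (3) follows from $Y-\Psi\to0$.

For the first estimate in (3), let $Y_k(\vartheta)$ be the Fourier coefficients of $Y(\vartheta,\cdot)$. They and their first derivatives are $O(|k|^{-5})$. Therefore

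$$\chi(\vartheta,\theta):=\sum_{k\ne0}\frac{Y_k(\vartheta)\,e^{ik\theta}}{e^{ik\beta_0}-1}$$

is bounded by $C$ and is $C$-Lipschitz in $\vartheta$. By construction,

$$y_s-V_s=\chi(\vartheta_s,\theta_{s+1}^\circ)-\chi(\vartheta_s,\theta_s^\circ)+O(|\varrho_s|).$$

Replacing the first $\vartheta_s$ by $\vartheta_{s+1}$ costs $O(|\kappa_s|)$ and makes the sum over $s$ telescope. Finally, $|B_t|\le\frac34$ if $c_1$ is small, so $\sum|\varrho_s|\le C\sum|\kappa_s|$. ∎

## Appendix B. Lower bounds on convergence speed

### B.1 Minimax errors over Hölder classes

*Proof of Theorem 3.2.* We follow the covering argument of [1]. After padding with zeros, the networks in $\mathfrak R_{m,B}$ are parametrized by $[-B,B]^p$, where $p=m^2+3m+1$.

Since $\sigma$ is Lipschitz, the hidden states grow at most exponentially in time. So do their Lipschitz constants with respect to the parameters. Hence $\mathcal R\mapsto\overline{\mathcal R}_t$ is $e^{Lt}$-Lipschitz, for some $L=L(\sigma,m,B)$. Its image is covered by $(1+2Be^{Lt}/\delta)^p$ balls of radius $\delta$.

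If the minimax error is less than $\delta$, the doubled balls cover $\mathcal H^\alpha$. For small $\delta$, such a covering needs at least $\exp(c_\alpha\delta^{-1/\alpha})$ balls [13]. Therefore

$$c_\alpha\delta^{-1/\alpha}\le p\,\big(Lt+\log(1+2B/\delta)\big).$$

For $\delta=ct^{-\alpha}$ with $c$ small enough, this fails for every $t\ge1$. ∎

### B.2 Saturation for sigmoids

We use the following facts.

- If $v_1,\dots,v_k$, $k\ge1$, are analytic germs in one variable that are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(v_1,\dots,v_k,e^{v_1},\dots,e^{v_k})$ has transcendence degree at least $k+1$ over $\mathbb C$ [2, Theorem 3].
- The ring of functions that are real analytic near a compact cube is Noetherian [6].
- A compact semianalytic set is a finite union of connected analytic manifolds [3, Section 2].

*Proof of Theorem 3.3.* We have $\mathcal R_t=(t+1)\overline{\mathcal R}_{t+1}-t\overline{\mathcal R}_t$. An error $o(1/t)$ would therefore imply $\mathcal R_t\to f$, and it suffices to prove the first assertion. Suppose that $\mathcal R_t\to f$ pointwise.

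*Reduction to an arc.* Let $\mathbf F(h):=\sigma(A_hh+b_h)$ and

$$\Omega:=\{h\in[-1,1]^m:\ A_o\mathbf F^t(h)=A_oh\ \text{ for all }t\ge0\}.$$

Every accumulation point of the trajectory with input $x$ lies in $\Omega$ and has output $f(x)$. So $A_o$ takes infinitely many values on $\Omega$. By the second fact, $\Omega$ is semianalytic. By the third, it contains an analytic arc $h_0$ on which $A_oh_0$ is nonconstant.

We work with germs of functions on this arc. Write $h_t=\mathbf F^t(h_0)$. For $t\ge1$ we have $h_{t,i}=R(e^{v_{t,i}})$, where $v_{t,i}$ is affine in $h_{t-1}$, and $R(X)$ is $(X-1)/(X+1)$ or $X/(X+1)$.

Let $\mathcal V_t$ be the $\mathbb Q$-span, modulo constants, of the $v_{s,i}$ with $s\le t$. Let $\mathcal K_t$ be the algebraic closure of the field generated over $\mathbb C$ by their exponentials and the coordinates of $h_0$. It contains these $v_{s,i}$.

The integer $\operatorname{trdeg}\mathcal K_t-\dim\mathcal V_t$ is nonnegative by Ax's theorem. It is nonincreasing in $t$, because $\mathbb Q$-linear relations between exponents give algebraic relations between exponentials. So it is constant from some time $t_*$ on. Consequently, elements of any $\mathcal V_t$ that are independent modulo $\mathcal V_{t_*}$ have algebraically independent exponentials over $\mathcal K_{t_*}$. Call a pair $(t,i)$ *old* if $v_{t,i}\in\mathcal V_{t_*}$, and *new* otherwise.

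*Claim.* If $\sum_i\lambda_ih_{t,i}\in\mathcal K_{t_*}$ with $\lambda_i\in\mathbb C$, then the part of this sum over new pairs is constant.

The old terms lie in $\mathcal K_{t_*}$, so the new part does too. Choose a basis of the lattice generated by the $v_{t,i}$ modulo $\mathcal V_{t_*}$, and let $X_1,\dots,X_k$ be the exponentials of representatives. The new part is

$$\sum_{\text{new}}\lambda_iR(\alpha_iX^{\nu_i}),\qquad \alpha_i\in\mathcal K_{t_*}\setminus\{0\},\quad \nu_i\in\mathbb Z^k\setminus\{0\}.$$

By algebraic independence, this rational function does not depend on $X$. Choose $\nu\in\mathbb Z^k$ with $\nu\cdot\nu_i\ne0$ for all new $i$. Substitute for $X$ the powers of a single variable with exponent vector $\nu$, and evaluate at infinity. Each term becomes $\lambda_iR(0)$ or $\lambda_iR(\infty)$, which is a complex number. This proves the claim.

*Conclusion.* By the claim, every old $v_{t+1,i}$ is an affine function of the old $h_{t,j}$. Let $\mathcal W_k$ be the span of the old $v_{t,i}$ with $t\ge k$. These subspaces of $\mathcal V_{t_*}$ decrease, so $\mathcal W_k=\mathcal W_{k+1}$ for some $k\ge1$. A basis of $\mathcal W_k$ is then algebraic over the field generated by its own exponentials. Ax's theorem forces $\mathcal W_k=0$, so every old $h_{k,i}$ is constant.

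Finally, $A_oh_k=A_oh_0$ lies in $\mathcal K_{t_*}$. By the claim it is constant, which contradicts the choice of the arc. ∎

## References

[1] V. Abadie, C. Hutter and H. Bölcskei, *Recurrent neural networks approximate continuous functions*, arXiv:2606.20325, 2026.

[2] J. Ax, *On Schanuel's conjectures*, Ann. of Math. 93 (1971).

[3] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS 67 (1988).

[4] G. Cybenko, *Approximation by superpositions of a sigmoidal function*, Math. Control Signals Systems 2 (1989).

[5] I. Daubechies and R. DeVore, *Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order*, Ann. of Math. 158 (2003).

[6] J. Frisch, *Points de platitude d'un morphisme d'espaces analytiques complexes*, Invent. Math. 4 (1967).

[7] M. R. Herman, *Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations*, Publ. Math. IHÉS 49 (1979).

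[8] M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds*, Lecture Notes in Math. 583, Springer, 1977.

[9] J. J. Hopfield, *Pattern recognition computation using action potential timing for stimulus representation*, Nature 376 (1995).

[10] L. Huang, L. Pang and C. Ye, *Optimal all-time approximation and width separation in fixed ReLU recurrences*, arXiv:2612.30035, 2026.

[11] C. Hutter, V. Abadie and H. Bölcskei, *A quantifier-reversal approximation paradigm for recurrent neural networks*, 2025.

[12] J. Kilian and H. T. Siegelmann, *The dynamic universality of sigmoidal neural networks*, Inform. and Comput. 128 (1996).

[13] A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk 14 (1959).

[14] H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Comput. 8 (1996).

[15] J. Moser, *A rapidly convergent iteration method and non-linear differential equations II*, Ann. Scuola Norm. Sup. Pisa 20 (1966).

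[16] I. M. Park, Á. Ságodi and P. A. Sokół, *Persistent learning signals and working memory without continuous attractors*, arXiv:2308.12585, 2023.

[17] H. T. Siegelmann and E. D. Sontag, *Analog computation via neural networks*, Theoret. Comput. Sci. 131 (1994).

[18] S. Zhang, J. Lu and H. Zhao, *On enhancing expressive power via compositions of single fixed-size ReLU network*, ICML 2023, arXiv:2301.12353.
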